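\documentclass{amsart}

\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{float}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PD}{\mathrm{P}_n}
\newcommand{\GR}{\Gamma^{\mathrm R}_{n,\sigma}}
\newcommand{\GW}{\Gamma^{\mathrm W}_{n,\sigma}}
\newcommand{\hor}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\ObsDiam}{ObsDiam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title[Gaussian measures on positive definite matrices]{Gaussian Measures on Positive Definite Matrices: Shell Geometry, Schubert Cells, and the Critical Exponent $5/6$}
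\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{metric measure space, observable diameter, symmetric space, Riemannian Gaussian, flag manifold, phase transition}
\subjclass[2020]{Primary 53C23; Secondary 53C35, 60B20, 60E15}

\begin{document}

\begin{abstract}
We study concentration of measure for Gaussians on the real positive definite $n\times n$ matrices with the affine-invariant metric. For fixed dispersion $\sigma$, the Riemannian Gaussian has radius of order $n^{3/2}$ and Poincar\'e constant at least of order $n^2$. We prove that its observable diameter has order $n^{5/6}$, up to a factor $(\log n)^{1/3}$. The estimate extends to all $\sigma$, with three regimes, and is sharp up to constants when $\sigma\le n^{-1/6}$. For fixed $\sigma$, the wrapped Gaussian has observable diameter of exact order $n^{1/4}$. Unlike their hyperbolic counterparts, both measures therefore concentrate on a scale polynomially smaller than their radius. The upper bound $n^{5/6}(\log n)^{1/3}$ rests on moving a rotation, by a polynomially small amount, into a Schubert cell whose permutation has small displacement.
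\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In Gromov's geometry of measure concentration, the size of a space is what its Lipschitz functions can detect \cite{Gromov,Shioya}. Let $Y$ be an mm-space, that is, a complete separable metric space with a Borel probability measure. Its \emph{observable diameter} $\ObsDiam(Y;-\kappa)$ is the supremum, over $1$-Lipschitz functions $f\colon Y\to\R$, of the least length of an interval containing $f$ with probability at least $1-\kappa$. Call a tuple $\boldsymbol\kappa=(\kappa_0,\dots,\kappa_\nu)$ \emph{admissible} if $\nu\ge1$, all entries are positive, and their sum is less than $1$. The \emph{separation distance} $\Sep(Y;\boldsymbol\kappa)$ is the supremum of the least mutual distance among Borel sets of measures at least $\kappa_0,\dots,\kappa_\nu$.

A sequence of mm-spaces is a \emph{L\'evy family} if all its observable diameters tend to $0$. It \emph{infinitely dissipates} if its separation distances tend to infinity for all admissible tuples. Write $\alpha Y$ for $Y$ with distances multiplied by $\alpha$. Following Ozawa and Shioya \cite{OS}, we say that $(Y_n)$ has the \emph{phase transition property} with critical scale $t_n$ if $(\alpha_nY_n)$ is a L\'evy family whenever $\alpha_n/t_n\to0$ and infinitely dissipates whenever $\alpha_n/t_n\to\infty$.

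Yokota \cite{Y1} found the critical scales and pyramid limits of the Riemannian and wrapped Gaussians on hyperbolic $n$-space; see \cite{Y2} for related radial measures. He showed that the scale on which sets of positive mass separate is the radius of the measure minus a correction $\frac12\log n$ due to angular concentration. For the two Gaussians with fixed dispersion, this correction is negligible. We ask what replaces it when the rank of the symmetric space grows.

Let $\PD=GL(n,\R)/O(n)$ be the space of real symmetric positive definite matrices, with distance
\[ d(x,y)\coloneqq\tfrac12\bigl\|\log(x^{-1/2}yx^{-1/2})\bigr\|_{\mathrm F}. \]
The \emph{Riemannian Gaussian} $\GR$ is $\PD$ with the probability measure proportional to $e^{-d(I,x)^2/2\sigma^2}\,d\mathrm{vol}(x)$ \cite{SBBM}. The \emph{wrapped Gaussian} $\GW$, also called log-normal \cite{Sch}, is $\PD$ with the law of $e^{2\sigma M}$. Here $M$ is a standard Gaussian vector in the space of symmetric matrices with the Frobenius norm. Both measures are standard models for random covariance matrices.

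Put
\[
\omega(n,\sigma)\coloneqq
\begin{cases}
\sigma&\text{if }\sigma\le n^{-1/2},\\
\sigma^3n&\text{if }n^{-1/2}\le\sigma\le n^{-1/6},\\
\sigma^2n^{5/6}&\text{if }\sigma\ge n^{-1/6}.
\end{cases}
\]

\begin{thm}[The Riemannian Gaussian]\label{thm:R}
Let $0<\kappa<1$ and let $\boldsymbol\kappa$ be admissible. There are $c,C,n_0>0$, depending only on $\kappa$ and $\boldsymbol\kappa$, such that for all $n\ge n_0$ and all $\sigma>0$,
\[
c\,\omega(n,\sigma)\le\ObsDiam(\GR;-\kappa)\le C\,\omega(n,\sigma)\times
\begin{cases}
1&\text{if }\sigma\le n^{-1/6},\\
(\log n)^{1/3}&\text{if }\sigma>n^{-1/6},
\end{cases}
\]
and $\Sep(\GR;\boldsymbol\kappa)\ge c\,\omega(n,\sigma)$.
\end{thm}

\begin{thm}[The wrapped Gaussian]\label{thm:W}
Fix $\sigma>0$, $0<\kappa<1$, and an admissible $\boldsymbol\kappa$. There are $c,C>0$ such that, for all large $n$,
\[ cn^{1/4}\le\ObsDiam(\GW;-\kappa)\le Cn^{1/4},\qquad \Sep(\GW;\boldsymbol\kappa)\ge cn^{1/4}. \]
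\end{thm}

The table compares these orders with those in rank one.

\begin{table}[H]
\centering\small
\begin{tabular}{@{}lllc@{}}
\hline
Space & Gaussian & Radius & Observable diameter\\
\hline
Hyperbolic $n$-space \cite{Y1} & Riemannian & $n$ & $n$\\
 & wrapped & $n^{1/2}$ & $n^{1/2}$\\
$\PD$ & Riemannian & $n^{3/2}$ & $n^{5/6+o(1)}$\\
 & wrapped & $n$ & $n^{1/4}$\\
\hline
\end{tabular}
\caption{Orders of magnitude for fixed $\sigma$.}
\end{table}

For fixed $\sigma$, the Poincar\'e constant of $\GR$ is at least of order $n^2$ (Proposition~\ref{prop:gap}). The spectral gap of the measure therefore cannot yield an upper bound better than $n$. The exponent $5/6$ comes from the flag manifold at infinity, and it has a formulation with no Gaussian in it. Recall that the relative position of two complete flags in $\R^n$ is a permutation $w$. For almost every pair, $w$ is the order-reversing permutation, so $\sum_i(w(i)-i)^2$ has order $n^3$.

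\begin{thm}[Relative position of flags]\label{thm:flags}
Fix $0<\kappa<1/2$, and let $n$ be large. Any two compact sets of complete flags in $\R^n$, each of invariant probability at least $\kappa$, contain a pair of flags, one from each set, whose relative position satisfies
\[ \sum_{i=1}^n(w(i)-i)^2\le C_\kappa\,n^{5/3}(\log n)^{2/3}. \]
There are two such sets for which every pair satisfies $\sum_i(w(i)-i)^2\ge c_\kappa n^{5/3}$, with $c_\kappa>0$.
\end{thm}

We do not know whether the logarithms in Theorems~\ref{thm:R} and~\ref{thm:flags} can be removed, and we do not identify the pyramid limits at the critical scales.

Earlier work on $\GR$ in high dimension concerns its normalizing constant and eigenvalue distribution, chiefly with $n\sigma^2$ fixed \cite{SHM}. On the compact side, pyramid limits are known for the classical groups \cite{CSUY} and for certain Stiefel and flag manifolds \cite{ST}, with Frobenius metrics. Those metrics give all rotations the same weight, whereas the weights on a shell in $\PD$ grow exponentially with the distance between eigenvalues. The Bakry--\'Emery criterion gives the upper bound in Theorem~\ref{thm:R} when $n\sigma^2$ is small. Beyond that range, we know of no earlier determination of the order of the observable diameter of $\GR$.

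The proof for fixed $\sigma$ begins, as in \cite{Y1}, by passing to a deterministic shell. On it we allow only rotations whose generators have bandwidth $\ell$. These have spectral gap at least of order $\ell^3/n^2$. A path of such rotations of length $v$ can be rounded so that its endpoints are at distance $O(\ell v+\ell\sqrt n\log n)$ in $\PD$. Lipschitz functions then fluctuate by at most a multiple of $n/\sqrt\ell+\ell\sqrt n\log n$, and the two terms balance near $\ell=n^{1/3}$. The lower bound uses a random linear function of $\log x$, in the role that signed distance from a hyperplane has in \cite{Y1}.

Section~\ref{sec:radial} locates the shells, and Section~\ref{sec:sep} proves the lower bound. Sections~\ref{sec:band} and~\ref{sec:round} treat banded rotations. Section~\ref{sec:shell} gives the upper bound on a shell, and Section~\ref{sec:gauss} returns to the Gaussians. Throughout, $n$ is large, and $c,C$ are positive absolute constants unless a dependence is stated. The symbol $\|\cdot\|$ denotes the operator norm.

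\section{Radiality in the positive cone}\label{sec:radial}

We use standard facts on $\PD$ from \cite{Bhatia,Helgason}. It is a Hadamard manifold, and $X\mapsto e^{2X}$ is its exponential map at $I$. In a basis in which $X$ is diagonal with entries $h_i$, the metric is
\begin{equation}\label{eq:metric}
ds^2=\sum_{i,j}\left(\frac{\sinh(h_i-h_j)}{h_i-h_j}\right)^2dX_{ij}^2.
\end{equation}
Hence a unit-speed curve $e^{2X_t}$ satisfies
\begin{equation}\label{eq:speed}
\|\dot X_t\|_{\mathrm F}\le1,\qquad\|[X_t,\dot X_t]\|_{\mathrm F}\le2.
\end{equation}

Let $K\coloneqq SO(n)$, with Haar probability measure, and identify $h\in\R^n$ with a diagonal matrix. Put $E_{ij}\coloneqq e_ie_j^\T-e_je_i^\T$, and let $\partial_{ij}$ be differentiation along $k\mapsto ke^{\theta E_{ij}}$. For a $1$-Lipschitz function $f$ on $\PD$, put
\[ f_h(k)\coloneqq f(ke^{2h}k^\T). \]
This is $1$-Lipschitz in $h\in\R^n$. If the $h_i$ are distinct, then \eqref{eq:metric} gives
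\begin{equation}\label{eq:angular}
\sum_{i<j}\frac{(\partial_{ij}f_h)^2}{2\sinh^2(h_j-h_i)}\le1\quad\text{almost everywhere on }K.
\end{equation}

A sample of either Gaussian has the form $e^{2X}$ with $X=khk^\T$, where $k$ is Haar distributed and independent of $h$. The vector $h$ has density proportional to $e^{-V}$ on $\{h_1<\dots<h_n\}$. For $\GR$,
\[ V(h)=\frac{|h|^2}{2\sigma^2}-\sum_{i<j}\log\sinh(h_j-h_i). \]
For $\GW$, replace $\sinh t$ by $t$. In both cases $\nabla^2V\ge\sigma^{-2}$, so the Brascamp--Lieb inequality \cite{BL} gives
\begin{equation}\label{eq:BL}
\Var\phi(h)\le\sigma^2\quad\text{for every $1$-Lipschitz }\phi.
\end{equation}
The density vanishes on the walls, so integration by parts produces no boundary terms.

For $a>0$, define the \emph{linear profile}
\[ h^a_i\coloneqq a\Bigl(i-\frac{n+1}2\Bigr),\qquad|h^a|^2=\frac{a^2n(n^2-1)}{12}, \]
and put $\bar h\coloneqq h^{2\sigma^2}$.

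\begin{lem}[Radius and spread]\label{lem:spread}
Put $R^2\coloneqq\E|h|^2$, and let $X'$ be an independent copy of $X$. For both Gaussians, $R^2\ge\sigma^2n^2/2$, and for $\GR$ also $R\ge|\bar h|$. As $n\to\infty$,
\[ \Prob(\|X-X'\|_{\mathrm F}<R)\longrightarrow0 \]
uniformly in $\sigma$. This convergence also holds for the deterministic choice $h=h^a$.
\end{lem}

\begin{proof}
The identities $\E\langle h,\nabla V\rangle=n$ and $t\coth t\ge1$ give $R^2\ge\sigma^2n(n+1)/2$. For $\GR$, the identity $\E\langle\bar h,\nabla V\rangle=0$ gives
\[ \E\langle h,\bar h\rangle\ge\sigma^2\sum_{i<j}(\bar h_j-\bar h_i)=|\bar h|^2, \]
and so $R\ge|\bar h|$.

By \eqref{eq:BL}, $\|X\|_{\mathrm F}/R\to1$ in probability. The variable $\tr X/\sqrt n$ has law $N(0,\sigma^2)$. By conjugation invariance, the traceless part of $X$ is centered, isotropic, and uncorrelated with the trace. The covariance operator of $X$ therefore has norm at most $CR^2/n^2$, and $\E\langle X,X'\rangle^2\le CR^4/n^2$. Thus $\|X-X'\|_{\mathrm F}/R\to\sqrt2$ in probability. For $h=h^a$ the norm is constant and the trace is zero, so the same argument applies.
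\end{proof}

\begin{lem}[Concentration near the linear profile]\label{lem:profile}
There is an absolute constant $B$ such that, for $\GR$ with $\sigma^2\ge1/(2n)$ and every integer $p\ge1$,
\[ \sum_i\E\bigl(|h_i-\bar h_i|-B\bigr)_+^{2p}\le(2p-1)!!\,n\sigma^{2p}. \]
\end{lem}

\begin{proof}
We first construct an approximate mode. Put $a\coloneqq2\sigma^2$, so that $an\ge1$. The function
\[ \varphi\coloneqq a^{-1}\boldsymbol 1_{[-an/2,\,an/2]}*\boldsymbol 1_{[-1/2,\,1/2]} \]
has integral $n$. Its maximum and its Lipschitz constant equal $1/a$. Let $q\colon[0,n]\to\R$ be the inverse of $t\mapsto\int_{-\infty}^t\varphi$ on the support of $\varphi$. Then
\[ q'(s)=\max\left\{a,\sqrt{\frac a{2\min\{s,n-s\}}}\right\},\qquad\Bigl|q(s)-a\Bigl(s-\frac n2\Bigr)\Bigr|\le\frac12. \]
Put $b_i\coloneqq q(i-\frac12)$, so that $|b_i-\bar h_i|\le\frac12$. The half-gaps $g_+\coloneqq q(i)-b_i$ and $g_-\coloneqq b_i-q(i-1)$ are at least $a/2$, and their ratio lies between two positive absolute constants.

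Let $\chi(t)\coloneqq\coth t-1\le1/t$. Comparing a monotone sum with its integral gives
\[ \biggl|\sum_{j>i}\chi(b_j-b_i)-\int_{g_+}^\infty\chi(t)\varphi(b_i+t)\,dt\biggr|\le\chi(g_+)\le\frac2a, \]
and likewise on the left of $b_i$. The right and left integrals differ by at most
\[ \frac2a\int_0^\infty t\chi(t)\,dt+\frac1a\Bigl|\log\frac{g_+}{g_-}\Bigr|\le\frac Ca. \]
Since
\[ \partial_iV(b)=\frac{b_i-\bar h_i}{\sigma^2}+\sum_{j>i}\chi(b_j-b_i)-\sum_{j<i}\chi(b_i-b_j), \]
we obtain $|\partial_iV(b)|\le B_0/\sigma^2$ with $B_0$ absolute.

Put $u\coloneqq h-b$, $v_i\coloneqq(|u_i|-B_0)_+$, and $\psi(t)\coloneqq\sgn(t)(|t|-B_0)_+^{2p-1}$. The pair interaction $-\log\sinh$ is convex and $\psi$ is nondecreasing. Grouping the interaction terms in pairs therefore gives
\[ \sum_i\psi(u_i)\bigl(\partial_iV(h)-\partial_iV(b)\bigr)\ge\sigma^{-2}\sum_i\psi(u_i)u_i. \]
It follows that $\sum_i\psi(u_i)\partial_iV(h)\ge\sigma^{-2}\sum_iv_i^{2p}$. Integration by parts yields
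\[ \sum_i\E v_i^{2p}\le(2p-1)\sigma^2\sum_i\E v_i^{2p-2}, \]
where $v_i^0=1$. Iterate, and take $B\coloneqq B_0+\frac12$.
\end{proof}

\section{Linear observables and the separation scale}\label{sec:sep}

A Gaussian linear function of $X$ fluctuates on the scale of the radius. We show that, seen from a typical point, it has slope $O(\sqrt{n\ell})$ throughout a ball of radius $a\ell\sqrt n$. Here $a$ is the spacing of the profile and $\ell$ is a free parameter.

\begin{prop}[Separation of invariant measures]\label{prop:sep}
For every admissible $\boldsymbol\kappa$ there is $\eta>0$ with the following property. Let $X=khk^\T$, with $k$ Haar distributed and independent of a random vector $h$. Let $Y$ be $\PD$ with the law of $e^{2X}$, and suppose that $\Prob(\|X-X'\|_{\mathrm F}<R)\le\eta$ for an independent copy $X'$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $\Sep(Y;\boldsymbol\kappa)\ge cR/n$, where $c$ depends only on $\boldsymbol\kappa$.
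\item Let $b\in\R^n$ satisfy $b_{i+1}-b_i\ge a>0$, let $\ell$ be an integer with $\log n\le\ell\le n$, and let $A\ge1$. If $Aa\ell\ge1$ and $\Prob(|h-b|>Aa\ell\sqrt n)\le\eta$, then
\[ \Sep(Y;\boldsymbol\kappa)\ge c\min\left\{\frac R{\sqrt{n\ell}},\,a\ell\sqrt n\right\}, \]
where $c$ depends only on $\boldsymbol\kappa$ and $A$.
\end{enumerate}
\end{prop}

\begin{proof}
We prove (ii) first. Let $M$ be an independent standard Gaussian symmetric matrix, and put $F_M(e^{2Z})\coloneqq\langle M,Z\rangle$. Given $(k,h)$, the entries of $M$ in the basis of columns of $k$ are independent up to symmetry. In that basis, let $M_0$ retain the entries with $|i-j|<\ell$, and put
\[ Q_{ij}\coloneqq\frac{M_{ij}}{b_i-b_j}\,\boldsymbol 1_{\{|i-j|\ge\ell\}}. \]
With $\bar X\coloneqq kbk^\T$, we have $M=M_0+[\bar X,Q]$. Moreover,
\begin{equation}\label{eq:three}
\E\|M_0\|_{\mathrm F}\le C\sqrt{n\ell},\qquad\E\|Q\|_{\mathrm F}\le\frac{C\sqrt n}{a\sqrt\ell},\qquad\E\|Q\|\le\frac C{a\sqrt\ell}.
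\end{equation}
The first two bounds follow by summing variances. For the third, use \cite[Theorem~3.1]{BvH}: a matrix with independent centered Gaussian entries has expected norm at most $C(s+s_*\sqrt{\log n})$. Here $s^2$ is the largest row or column sum of variances, and $s_*^2$ is the largest variance. Each triangular half of $Q$ has $s\le C/(a\sqrt\ell)$ and $s_*\le1/(a\ell)$.

With probability at least $1-4\eta$, we have $|h-b|\le Aa\ell\sqrt n$ and the three norms are at most $\eta^{-1}$ times the bounds in \eqref{eq:three}. Suppose this happens, and let $e^{2X_t}$ be any unit-speed geodesic with $X_0=X$. Write
\[ \langle M,\dot X_t\rangle=\langle M_0,\dot X_t\rangle+\langle[\bar X-X_t,Q],\dot X_t\rangle+\langle Q,[X_t,\dot X_t]\rangle. \]
By \eqref{eq:speed}, the absolute value of the right side is at most
\[ \|M_0\|_{\mathrm F}+2\|Q\|\bigl(|h-b|+t\bigr)+2\|Q\|_{\mathrm F}. \]
For $t\le a\ell\sqrt n$, this is at most $C_1\sqrt{n\ell}$ with $C_1=C_1(\eta,A)$. Thus $x=e^{2X}$ is \emph{good for $M$}, meaning that
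\begin{equation}\label{eq:good}
|F_M(y)-F_M(x)|\le C_1\sqrt{n\ell}\,d(x,y)\quad\text{whenever }d(x,y)\le a\ell\sqrt n.
\end{equation}

Given $X$ and $X'$, the variable $\langle M,X-X'\rangle$ is Gaussian with standard deviation $\|X-X'\|_{\mathrm F}$. Hence $\Prob(|\langle M,X-X'\rangle|\le\eta R)\le2\eta$. By Fubini's theorem, we can fix $M$ so that this probability, and the measure of the set of points that are not good, are both at most $6\eta$. Every closed interval of length $\eta R$ then has mass at most $\sqrt{6\eta}$ under the law of $F_M$.

Choose $\eta$ so that $\sum_i\kappa_i+(\nu+1)(6\eta+2\sqrt{6\eta})<1$. Proceeding from left to right, we find intervals of masses at least $\kappa_i+6\eta$, separated by gaps of length $\eta R$. The good points of their preimages form sets of measures at least $\kappa_i$. By \eqref{eq:good}, these sets have mutual distances at least $\min\{\eta R/(C_1\sqrt{n\ell}),a\ell\sqrt n\}$.

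For (i), use instead that $F_M$ is $\|M\|_{\mathrm F}$-Lipschitz by \eqref{eq:speed}, and that $\|M\|_{\mathrm F}\le n/\eta$ with probability at least $1-\eta$.
\end{proof}

\section{Banded rotations and their spectral gap}\label{sec:band}

Partition $\{1,\dots,n\}$ into consecutive nonempty blocks $I_1,\dots,I_m$. Put $n_p\coloneqq|I_p|$ and $N_p\coloneqq n_1+\dots+n_p$. Write $i\sim j$ if $i<j$ and the two indices lie in the same block or in adjacent blocks. Define
\[ \hor\coloneqq\operatorname{span}\{E_{ij}\mid i\sim j\},\qquad\mathcal E(g)\coloneqq\sum_{i\sim j}\|\partial_{ij}g\|_{L^2(K)}^2. \]
For $g\in L^2(K)$ and $U\in K$, put $\delta_g(U)\coloneqq\|g(\,\cdot\,U)-g\|_{L^2}$. This function is subadditive in $U$ and invariant under inversion. Put $\delta_g(i,j)\coloneqq\sup_\theta\delta_g(e^{\theta E_{ij}})$.

We use the spectral gap of Kac's walk on $SO(n)$, due to Maslen \cite{Maslen} and to Carlen, Carvalho, and Loss \cite[Section~6]{CCL}. The operator that averages over a uniform rotation in a uniformly chosen coordinate plane has gap $(n+2)/(2n(n-1))$ on $L^2(K)$. In particular,
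\begin{equation}\label{eq:kac}
\Var g\le\frac Cn\sum_{i<j}\delta_g(i,j)^2.
\end{equation}
The next lemma is a path comparison of the kind used in \cite{DSC}.

\begin{lem}[Block Poincar\'e inequality]\label{lem:block}
If $g$ and its weak derivatives $\partial_{ij}g$, $i\sim j$, lie in $L^2(K)$, then
\[ \Var g\le\frac Cn\biggl(1+\sum_{p<m}\frac{N_p(n-N_p)}{n_pn_{p+1}}\biggr)\mathcal E(g). \]
If all block sizes lie in $[\ell,2\ell]$, then $\Var g\le Cn^2\ell^{-3}\mathcal E(g)$.
\end{lem}

\begin{proof}
We have $\delta_g(i,j)\le\pi\|\partial_{ij}g\|_{L^2}$ for $i\sim j$. This bounds the terms of \eqref{eq:kac} that lie within one block.

Let $p<q$, and choose $i_r\in I_r$ for $p\le r\le q$. A rotation in the plane $(i_p,i_q)$ is conjugate to one in the plane $(i_{q-1},i_q)$, by a product of quarter turns along the preceding edges of the chain. Hence $\delta_g(i_p,i_q)\le2\sum_{r=p}^{q-1}\delta_g(i_r,i_{r+1})$. By the Cauchy--Schwarz inequality,
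\[ \delta_g(i_p,i_q)^2\le4\biggl(\sum_{r=p}^{q-1}\frac1{n_rn_{r+1}}\biggr)\sum_{r=p}^{q-1}n_rn_{r+1}\,\delta_g(i_r,i_{r+1})^2. \]
Averaging over all choices of $i_p,\dots,i_q$ gives
\[ \sum_{i\in I_p,\,j\in I_q}\delta_g(i,j)^2\le4\pi^2n_pn_q\sum_{r=p}^{q-1}\frac{\mathcal E(g)}{n_rn_{r+1}}. \]
Sum over $p<q$, and use $\sum_{p\le r<q}n_pn_q=N_r(n-N_r)$. The last assertion follows from $m\le n/\ell$.
\end{proof}

\section{Rounding into Schubert cells}\label{sec:round}

Let $\mathsf B$ be the group of invertible upper triangular matrices. Each $U\in K$ lies in one Bruhat cell $\mathsf Bw\mathsf B$, where $we_i=e_{w(i)}$. Put
\[ D(U)\coloneqq\Bigl(\sum_i(w(i)-i)^2\Bigr)^{1/2}. \]
The relative position of the flags defined by $k,k'\in K$ is the permutation associated with $k^{-1}k'$. Define the left-invariant shell distance
\[ d_a(k,k')\coloneqq d\bigl(ke^{2h^a}k^\T,\,k'e^{2h^a}k'^\T\bigr). \]

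\begin{lem}[Shell distance and relative position]\label{lem:tits}
The quotient $d_a(I,U)/a$ is nondecreasing in $a$ and tends to $D(U)$ as $a\to\infty$.
\end{lem}

\begin{proof}
The distance between two geodesics issuing from $I$ is a convex function of $a$ that vanishes at $0$. This gives monotonicity. Since $U$ is orthogonal, $d_a(I,U)$ is the Euclidean norm of the logarithms of the singular values of $e^{h^a}Ue^{-h^a}$. For $b\in\mathsf B$, the matrix $e^{h^a}be^{-h^a}$ and its inverse stay bounded as $a\to\infty$. Replacing $U$ by $w$ thus changes that norm by a bounded amount, and for $w$ it equals $aD(U)$.
\end{proof}

Fix $1\le\ell\le n$ and blocks with sizes in $[\ell,2\ell]$. Let $d_\hor(k,k')$ be the infimum of the Frobenius lengths of piecewise smooth paths $U(s)$ from $k$ to $k'$ with $U^{-1}\dot U\in\hor$. This metric is left-invariant, and it is finite and continuous by Chow's theorem. A short path can end in the largest Bruhat cell. The following theorem shows that a tiny perturbation of the endpoint repairs this.

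\begin{thm}[Rounding]\label{thm:round}
For every $U\in K$ there is $U'\in K$ with
\[ \|U'-U\|\le n^{-4},\qquad D(U')\le C\ell\bigl(d_\hor(I,U)+\sqrt n\log n\bigr). \]
\end{thm}

The theorem is related to the approximation of quasi-local dynamics by strictly local dynamics in one dimension \cite{RWW}. Here the generators are controlled only in Frobenius norm, so a few directions may travel very far. We track them with dyadic rank bounds, as is done for hierarchical matrices \cite{Hack}. The weighted conjugation in Step~1 below is the method of Combes and Thomas \cite{CT}.

For a subspace $A\subset\R^n$, let $P_A$ be the orthogonal projection onto $A$. Put
\[ \df(A,B)\coloneqq\dim A-\dim(A\cap B). \]
This quantity is nondecreasing in $A$ and nonincreasing in $B$. It satisfies the triangle inequality, and it is symmetric when $\dim A=\dim B$.

\begin{lem}[Inserting a subspace]\label{lem:insert}
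Let $B\subset A$ and $F$ be subspaces such that $\|P_{F^\perp}P_B\|\le\delta$ and $\|P_{A^\perp}P_F\|\le\delta$, where $\delta\le1/2$. There is a subspace $G$ with $B\subset G\subset A$, $\dim G=\dim F$, and
\[ \|P_G-P_F\|\le2\delta,\qquad\df(F,G)\le\df(B,F)+\df(F,A). \]
\end{lem}

\begin{proof}
Put $F_0\coloneqq F\cap B^\perp$ and $G\coloneqq B\oplus P_AF_0$. This sum is orthogonal. The map $P_B\colon F\to B$ is onto, and $P_A$ is injective on $F$. Hence $\dim G=\dim F$.

For $b\in B$ and $v\in F_0$, the distance from $b+P_Av$ to $F$ is at most $\delta(|b|+|v|)\le2\delta|b+P_Av|$. Since the dimensions agree, $\|P_G-P_F\|=\|P_{F^\perp}P_G\|\le2\delta$. Finally, $F\cap G$ contains $(B\cap F)\oplus(F_0\cap A)$, and $\df(F_0,A)\le\df(F,A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
We may assume that $U\ne I$. Put $\eps\coloneqq n^{-10}$ and $T\coloneqq\lceil2\log(1/\eps)\rceil$. Let $N=2^J$ be the least power of two with $N\ge\max\{2,m/T\}$, so that $N\le n$. Let $\beta(i)$ be the index of the block containing $i$, and put $\gamma(i)\coloneqq\lceil\beta(i)/T\rceil$. In this proof $c$ denotes an integer, and
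\[ V_c\coloneqq\operatorname{span}\{e_i\mid\gamma(i)\le c\},\qquad F_c\coloneqq UV_c\qquad(0\le c\le N). \]
The letters $t,t',\tau$ denote powers of two, including $1$. A \emph{dyadic interval} is an interval $S=[c,c+t]\subset[0,N]$ with $t\mid c$. Let $r(S)$ be the total number of singular values greater than $\eps$ of the two corners
\[ P_{V_{c+t}^\perp}UP_{V_c}\qquad\text{and}\qquad P_{V_c}UP_{V_{c+t}^\perp}. \]

\smallskip\noindent\emph{Step 1: the approximate ranks.}
Choose a path $U(s)$, $0\le s\le1$, from $I$ to $U$, with $Y\coloneqq U^{-1}\dot U\in\hor$ and constant speed $v\le2d_\hor(I,U)$. We claim that
\begin{equation}\label{eq:energy}
\mathcal R\coloneqq\sum_{S\text{ dyadic}}|S|^2r(S)\le Cv^2/T^2.
\end{equation}
Let $Z_p(s)$ be the block of $Y(s)$ that maps $\R^{I_p}$ to $\R^{I_{p+1}}$. For $S=[c,c+t]$, put $Z_S\coloneqq\sum_{cT\le p<(c+t)T}Z_p$. The nonzero singular values of $Z_S$ are those of its summands, taken together.

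Let $\phi$ be the diagonal matrix with entries $\min\{(\beta(i)-cT)_+,tT\}$. The matrix $A(s)\coloneqq e^\phi U(s)e^{-\phi}$ solves $\dot A=A\,e^\phi Ye^{-\phi}$. The symmetric part of $e^\phi Ye^{-\phi}$ is $\sinh(1)(Z_S+Z_S^\T)$. Write $\varsigma_1\ge\varsigma_2\ge\cdots$ for singular values. Gronwall's inequality on the $r$th exterior power gives
\[ \sum_{i\le r}\log\varsigma_i(A(1))\le3\int_0^1\sum_{i\le r}\varsigma_i(Z_S)\,ds. \]
The first corner of $A(1)$ is $e^{tT}$ times that of $U$. If the latter has $r$ singular values greater than $\eps$, then the left side is at least $rtT/2$. Singular values of $Z_S$ that are at most $tT/12$ contribute at most $rtT/4$ to the right side. The second corner is treated with $-\phi$. Therefore
\[ tT\,r(S)\le24\int_0^1\sum_i\varsigma_i(Z_S)\,\boldsymbol 1_{\{\varsigma_i(Z_S)>tT/12\}}\,ds. \]
Multiply by $t/T$ and sum over $S$. Each singular value $\varsigma$ of each $Z_p$ occurs at most once for every $t$, and $\sum_{t<12\varsigma/T}t\le24\varsigma/T$. Since $\sum_p\|Z_p\|_{\mathrm F}^2\le v^2$, this proves \eqref{eq:energy}.

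\smallskip\noindent\emph{Step 2: rounding each subspace.}
Fix $0<c<N$, and let $\tau=\tau(c)$ be the largest power of two dividing $c$. For $t<\tau$, put
\[ H_t^+\coloneqq V_{c+2t}\ominus V_{c+t},\qquad H_t^-\coloneqq V_{c-t}\ominus V_{c-2t}. \]
Put also $H_\tau^+\coloneqq V_{c+\tau}^\perp$ and $H_\tau^-\coloneqq V_{c-\tau}$. Let $L_t^+\subset H_t^+$ be spanned by the left singular vectors of $P_{H_t^+}P_{F_c}$ with singular values greater than $\eps$. Define $L_t^-\subset H_t^-$ in the same way from $P_{H_t^-}P_{F_c^\perp}$. Then
\[ \dim L_t^+\le r([c,c+t]),\qquad\dim L_t^-\le r([c-t,c]). \]
Apply Lemma~\ref{lem:insert} with $F=F_c$, $\delta\coloneqq\sqrt n\,\eps$, and
\[ B=V_{c-1}\ominus\bigoplus_{t\le\tau}L_t^-,\qquad A=V_{c+1}\oplus\bigoplus_{t\le\tau}L_t^+. \]
We obtain $G_c$ with $\|P_{G_c}-P_{F_c}\|\le2\delta$. The inclusions $B\subset G_c\subset A$ give, for every $t\le\tau$,
\begin{equation}\label{eq:exact}
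\df(G_c,V_{c+t})+\df(V_{c-t},G_c)\le\bar r(c,t),
\end{equation}
where $\bar r(c,t)\coloneqq\sum_{t\le t'\le\tau}\bigl(r([c,c+t'])+r([c-t',c])\bigr)$. Summing a geometric series in $t$ shows that
\begin{equation}\label{eq:rbar}
\sum_{0<c<N}\ \sum_{t\le\tau(c)}t^2\,\bar r(c,t)\le3\mathcal R.
\end{equation}
At the endpoints, put $G_0\coloneqq0$, $G_N\coloneqq\R^n$, and $\bar r(0,t)=\bar r(N,t)\coloneqq0$.

\smallskip\noindent\emph{Step 3: restoring the inclusions.}
The spaces $G_c$ need not be nested. We replace those with even $c$ by nested spaces $Q_c$, starting from $Q_0\coloneqq0$ and $Q_N\coloneqq\R^n$. Proceed in decreasing order of $\tau=\tau(c)\ge2$. When $c$ is reached, the spaces $Q_{c-\tau}\subset Q_{c+\tau}$ have been defined. Let $Q_c$ be obtained by inserting $G_c$ between them, using Lemma~\ref{lem:insert}.

Suppose that $\|P_{Q_{c'}}-P_{F_{c'}}\|\le\eta$ at all earlier levels, with $\eta\ge2\delta$. Since the $F_c$ are nested, the lemma applies with parameter $2\eta$ and gives $\|P_{Q_c}-P_{F_c}\|\le5\eta$. By induction, the lemma is applicable at every level, and
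\begin{equation}\label{eq:close}
\|P_{Q_c}-P_{F_c}\|\le2\cdot5^J\delta\le n^{-6}.
\end{equation}

Put $e(c)\coloneqq\df(G_c,Q_c)$, so that $e(0)=e(N)=0$. Apply the triangle inequality to the chains
\[ Q_{c-\tau},\ G_{c-\tau},\ V_{c-\tau/2},\ G_c\qquad\text{and}\qquad G_c,\ V_{c+\tau/2},\ G_{c+\tau},\ Q_{c+\tau}. \]
Together with Lemma~\ref{lem:insert} and \eqref{eq:exact}, this gives
\[ e(c)\le e(c-\tau)+e(c+\tau)+\sum_{c'\in\{c-\tau,\,c,\,c+\tau\}}\bar r(c',\tau/2). \]
Multiply by $\tau(c)^2$ and sum over even $0<c<N$. A given interior point $c'$ equals $c\pm\tau(c)$ for at most two points $c$ at each level $\tau\le\tau(c')/2$, and for none at other levels. Its total weight on the right is therefore at most
\[ 2\sum_{\tau\le\tau(c')/2}\tau^2\le\frac23\tau(c')^2. \]
These terms can be absorbed on the left, and \eqref{eq:rbar} yields
\begin{equation}\label{eq:e}
\sum_{c\text{ even},\ 0<c<N}\tau(c)^2e(c)\le C\mathcal R.
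\end{equation}

\smallskip\noindent\emph{Step 4: the rounded rotation.}
By \eqref{eq:close}, the matrix
\[ W_0\coloneqq\sum_{c\text{ even},\ 0\le c<N}(P_{Q_{c+2}}-P_{Q_c})(P_{F_{c+2}}-P_{F_c}) \]
is within $n^{-5}$ of $I$. Its orthogonal polar factor $W$ lies in $K$, is within $n^{-4}$ of $I$, and maps $F_c$ onto $Q_c$ for even $c$. Put $U'\coloneqq WU$, and let $U'\in\mathsf Bw\mathsf B$. Since $\mathsf B$ preserves every $V_c$, for even $c$ we have
\begin{align*}
\df(Q_c,V_{c+\tau})&=\#\{i\mid\gamma(i)\le c,\ \gamma(w(i))>c+\tau\},\\
\df(V_{c-\tau},Q_c)&=\#\{i\mid\gamma(i)>c,\ \gamma(w(i))\le c-\tau\}.
\end{align*}
For $\tau=\tau(c)$, the sum of these two numbers is at most $2e(c)+\bar r(c,\tau)$.

Suppose that $4\tau\le|\gamma(w(i))-\gamma(i)|<8\tau$ with $\tau\ge2$. If $\gamma(w(i))>\gamma(i)$, let $c$ be the odd multiple of $\tau$ in $[\gamma(i),\gamma(i)+2\tau)$. Otherwise let $c$ be the one in $[\gamma(i)-2\tau,\gamma(i))$. Then $0<c<N$, and $i$ is counted in one of the two sets above. Hence \eqref{eq:rbar} and \eqref{eq:e} give
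\[ \sum_i\bigl(\gamma(w(i))-\gamma(i)\bigr)^2\le64n+C\mathcal R. \]
Finally, $|w(i)-i|\le2\ell T\bigl(|\gamma(w(i))-\gamma(i)|+1\bigr)$. By \eqref{eq:energy}, $D(U')\le C\ell(T\sqrt n+v)$.
\end{proof}

\section{Deterministic shells and their observable diameter}\label{sec:shell}

A Lipschitz function on a shell can change drastically under the perturbation in Theorem~\ref{thm:round}. We first show that it can be smoothed at a cost of order $a\sqrt n$. Heat regularization on $K$ is also used, for the bi-invariant metric, in \cite{CSUY}.

Give $K$ the bi-invariant metric for which the $E_{ij}$ are orthonormal, and let $\mathsf H_t\coloneqq\exp(t\sum_{i<j}\partial_{ij}^2)$. A \emph{plane rotation} is an element of $K$ that fixes a subspace of codimension two pointwise.

\begin{lem}[Plane rotations detect high frequencies]\label{lem:high}
If $g\in L^2(K)$ and $\delta_g(U)\le b$ for every plane rotation $U$, then
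\[ \|g-\mathsf H_tg\|_{L^2}\le Cb+Ctn^3\|g\|_{L^2}\qquad(t>0). \]
\end{lem}

\begin{proof}
Let $Y$ be a Haar-random conjugate of $E_{12}$. In a unitary representation of $K$, let $\Pi_Y$ be the projection onto the vectors fixed by all $e^{\theta Y}$. On the irreducible representation with highest weight $\lambda$, the average $\E\Pi_Y$ is a scalar $z_\lambda\in[0,1]$. Let $g=\sum_\lambda g_\lambda$ be the Peter--Weyl decomposition for the right regular representation. Then
\begin{equation}\label{eq:z}
\sum_\lambda(1-z_\lambda)\|g_\lambda\|_{L^2}^2=\E\|g-\Pi_Yg\|_{L^2}^2\le b^2.
\end{equation}
The eigenvalue of $-\sum\partial_{ij}^2$ on $g_\lambda$ is $|\lambda|^2+2\langle\lambda,\rho\rangle$. Here $\rho$ is half the sum of the positive roots, and $|\rho|\le n^{3/2}$.

Let $v$ be a unit highest weight vector, and let $\sqrt{-1}\,A(Y)$ be the action of $Y$. Put
\[ \xi(Y)\coloneqq\langle A(Y)v,v\rangle,\qquad\zeta(Y)\coloneqq\|(A(Y)-\xi(Y))v\|^2. \]
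Since $\Pi_YA(Y)=0$, we have $\xi(Y)^2\|\Pi_Yv\|^2\le\zeta(Y)$. The functional $\xi$ equals $\lambda$ on the Cartan subalgebra and vanishes on its orthogonal complement. The mean of a quadratic form in $Y$ is its trace divided by $\binom n2$. Therefore
\[ \E\xi^2=|\lambda|^2\Big/\binom n2,\qquad\E\zeta=2\langle\lambda,\rho\rangle\Big/\binom n2. \]

Let $u,u'$ be independent standard Gaussian vectors. The matrix $uu'^\T-u'u^\T$ is distributed as $Y$ times an independent positive scalar. A bilinear form in $u,u'$ has fourth moment at most nine times the square of its second moment. It follows that $\E\xi^4\le9(\E\xi^2)^2$. For $\lambda\ne0$, the Paley--Zygmund inequality shows that $\xi^2\ge\frac12\E\xi^2$ with probability at least $1/36$. Thus
\[ z_\lambda=\E\|\Pi_Yv\|^2\le\frac{35}{36}+\frac{2\E\zeta}{\E\xi^2}\le\frac{35}{36}+\frac{4|\rho|}{|\lambda|}. \]
If $|\lambda|\ge288|\rho|$, then $1-z_\lambda\ge1/72$. By \eqref{eq:z}, these components together have norm at most $Cb$. On the remaining components, $I-\mathsf H_t$ has norm at most $Ctn^3$.
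\end{proof}

\begin{prop}[Smoothing on a shell]\label{prop:smooth}
Let $a>0$, and let $f$ be $1$-Lipschitz on $\PD$. There is a smooth function $g$ on $K$ such that $\|g-f_{h^a}\|_{L^2}\le Ca\sqrt n$ and
\[ |g(k)-g(k')|\le\min\bigl\{aD(k^{-1}k'),\ Can^4\|k-k'\|\bigr\}. \]
\end{prop}

\begin{proof}
Assume that $f(I)=0$. Let $y$ be uniform on $[-1,1]^n$, and put
\[ \Phi(k,y)\coloneqq f_{h^a+ay}(k),\qquad\bar f(k)\coloneqq\E_y\Phi(k,y). \]
The entries of $h^a+ay$ are not required to be ordered. We have $|\nabla_y\Phi|\le a$ and $|\bar f-f_{h^a}|\le a\sqrt n$.

When $y_i-y_{i+1}=1$, the $i$th and $(i+1)$st entries of $h^a+ay$ coincide. The difference $\Phi(ke^{\theta E_{i,i+1}},y)-\Phi(k,y)$ therefore vanishes on a fixed segment in the $(y_i,y_{i+1})$-square. Apply the Poincar\'e inequality for functions on the square that vanish on this segment, and integrate over the other variables. With Jensen's inequality, this gives
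\[ \delta_{\bar f}(i,i+1)^2\le C\,\E_{k,y}\bigl[(\partial_{y_i}\Phi)^2+(\partial_{y_{i+1}}\Phi)^2\bigr]. \]
Hence $\sum_i\delta_{\bar f}(i,i+1)^2\le Ca^2$.

Every plane rotation can be written as $We^{\theta E_{12}}W^{-1}$. By Givens elimination of two orthonormal vectors, $W$ can be taken to be a product of rotations in the planes $(i,i+1)$, with each plane used at most twice. So every plane rotation $U$ satisfies
\[ \delta_{\bar f}(U)\le5\sum_i\delta_{\bar f}(i,i+1)\le Ca\sqrt n. \]
Both $\bar f$ and $f_{h^a}$ are bounded by $Can^{3/2}$. Take $t\coloneqq n^{-4}$ and $g\coloneqq\mathsf H_tf_{h^a}$. Lemma~\ref{lem:high}, applied to $\bar f$, gives $\|g-f_{h^a}\|_{L^2}\le Ca\sqrt n$.

The heat kernel is central, so $g$ is an average of left translates of $f_{h^a}$. Thus $g$ is $1$-Lipschitz for $d_a$, and Lemma~\ref{lem:tits} gives the first Lipschitz bound. Since $K$ has nonnegative Ricci curvature, the reverse Poincar\'e inequality \cite[Theorem~4.7.2]{BGL} gives
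\[ |\nabla g|\le(2t)^{-1/2}\|f_{h^a}\|_\infty\le Can^{7/2}. \]
The Riemannian distance between $k$ and $k'$ is at most $C\sqrt n\,\|k-k'\|$, which gives the second bound.
\end{proof}

\begin{thm}[Concentration on a linear shell]\label{thm:shell}
For every $a>0$ and every $1$-Lipschitz function $f$ on $\PD$,
\[ (\Var f_{h^a})^{1/2}\le Ca\,n^{5/6}(\log n)^{1/3}. \]
\end{thm}

\begin{proof}
Take $g$ from Proposition~\ref{prop:smooth}, and fix blocks with sizes in $[\ell,2\ell]$. Apply Theorem~\ref{thm:round} to $U=k^{-1}k'$. Comparing $g(k)$ with $g(kU')$, and then $g(kU')$ with $g(k')$, we get
\[ |g(k)-g(k')|\le\Lambda\bigl(d_\hor(k,k')+\sqrt n\log n\bigr),\qquad\Lambda\coloneqq Ca\ell. \]
The function $\tilde g(k)\coloneqq\inf_{k'}\{g(k')+\Lambda d_\hor(k,k')\}$ is $\Lambda$-Lipschitz for $d_\hor$, and
\[ 0\le g-\tilde g\le\Lambda\sqrt n\log n. \]
Its weak derivative along each $Y\in\hor$ is bounded by $\Lambda\|Y\|_{\mathrm F}$. Taking a countable dense set of $Y$ shows that $\sum_{i\sim j}(\partial_{ij}\tilde g)^2\le2\Lambda^2$ almost everywhere. Lemma~\ref{lem:block} now gives $\Var\tilde g\le Ca^2n^2/\ell$. Altogether,
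\[ (\Var f_{h^a})^{1/2}\le Ca\Bigl(\sqrt n+\frac n{\sqrt\ell}+\ell\sqrt n\log n\Bigr). \]
Choose $\ell\coloneqq\lceil n^{1/3}(\log n)^{-2/3}\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flags}]
Lift the two sets to compact sets $A_0,A_1\subset K$. Let $f$ be the distance from $\{ke^{2h^a}k^\T\mid k\in A_0\}$. Then $\Var f_{h^a}\ge\kappa^2d_a(A_0,A_1)^2$. By Theorem~\ref{thm:shell}, the compact set
\[ \bigl\{(k,k')\in A_0\times A_1\bigm|d_a(k,k')/a\le C\kappa^{-1}n^{5/6}(\log n)^{1/3}\bigr\} \]
is nonempty for every $a$. By Lemma~\ref{lem:tits}, these sets decrease as $a$ increases, and a common point has the required relative position.

For the lower bound, apply Lemma~\ref{lem:spread} and Proposition~\ref{prop:sep}(ii) with $h=b=h^1$, $a=A=1$, and $\ell=\lceil n^{1/3}\rceil$. The shell contains two sets of measure at least $\kappa$ at distance at least $c_\kappa n^{5/6}$. Take their closures, identify the shell with the flag manifold, and use $D(k^{-1}k')\ge d_1(k,k')$.
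\end{proof}

\section{The two Gaussians and their phase transitions}\label{sec:gauss}

Lower bounds on separation imply lower bounds on the observable diameter. Indeed, given $\kappa$, choose $\nu$ with $2/(\nu+2)<1-\kappa$. Suppose that $\nu+1$ sets of measure at least $1/(\nu+2)$ have mutual distances at least $s$. There is a $1$-Lipschitz function equal to $is/\nu$ on the $i$th set. An interval shorter than $s/\nu$ contains this function with probability at most $2/(\nu+2)$. Hence the observable diameter with parameter $\kappa$ is at least $s/\nu$. It remains to bound separation from below and the observable diameter from above.

\begin{proof}[Proof of Theorem~\ref{thm:R}]
Write $\omega=\omega(n,\sigma)$. For $\sigma^2\ge1/(2n)$, Lemma~\ref{lem:profile} with $p=1$ gives
\begin{equation}\label{eq:l2}
\E|h-\bar h|^2\le Cn(1+\sigma)^2.
\end{equation}

\emph{Separation.} If $\sigma\le n^{-1/2}$, then Lemma~\ref{lem:spread} and Proposition~\ref{prop:sep}(i) give the lower bound $c\sigma$. Otherwise take
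\[ b=\bar h,\qquad a=2\sigma^2,\qquad\ell=\bigl\lceil\max\{n^{1/3},\sigma^{-2}\}\bigr\rceil. \]
Then $a\ell\ge1+\sigma$. By \eqref{eq:l2} and Markov's inequality, Proposition~\ref{prop:sep}(ii) applies with $A$ depending only on $\boldsymbol\kappa$. Since $R\ge c\sigma^2n^{3/2}$ and $\ell\ge n^{1/3}$, the separation distance is at least a constant times $\sigma^2n/\sqrt\ell$. This has order $\omega$.

\emph{Observable diameter.} Let $f$ be $1$-Lipschitz. We distinguish three ranges.

First let $\sigma^2\le1/(2n)$. For diagonal $H$, the Ricci tensor at $I$ satisfies $\operatorname{Ric}(H,H)=-\sum_{i<j}(H_i-H_j)^2\ge-n|H|^2$. The Hessian of $d(I,\cdot)^2/2\sigma^2$ is at least $\sigma^{-2}$. The Bakry--\'Emery criterion \cite{BGL} gives $\Var f\le2\sigma^2$.

Next let $1/(2n)\le\sigma^2\le n^{-1/3}$. By Lemma~\ref{lem:profile} with $p=4$, the event
\[ \Omega\coloneqq\bigl\{\max_i|h_i-\bar h_i|\le B+1\bigr\} \]
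fails with probability at most $105n\sigma^8\le105n^{-1/3}$. Use blocks with sizes in $[\ell,2\ell]$, where $\ell\coloneqq\lceil1/(2\sigma^2)\rceil\le n$. On $\Omega$ we have $|h_i-h_j|\le C$ for $i\sim j$, so $\mathcal E(f_h)\le C$ by \eqref{eq:angular}. Lemma~\ref{lem:block} then gives
\[ \Var_kf_h\le Cn^2\sigma^6\le C\omega^2\quad\text{on }\Omega. \]
The conditional mean $\E_kf_h$ is $1$-Lipschitz in $h$. By \eqref{eq:BL}, its variance is at most $\sigma^2\le\omega^2$.

Finally, let $\sigma>n^{-1/6}$. By \eqref{eq:l2}, the $L^2$-norm of $f_h(k)-f_{\bar h}(k)$ is at most $C\sqrt n(1+\sigma)\le C\omega$. Theorem~\ref{thm:shell} with $a=2\sigma^2$ gives $(\Var f)^{1/2}\le C\omega(\log n)^{1/3}$.

In each range, Chebyshev's inequality gives the asserted upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:W}]
Constants may now depend on $\sigma$. The matrix $X=\sigma M$ is a multiple of a matrix from the Gaussian orthogonal ensemble. Let $b_i$ be the $i/n$-quantile of the semicircle law on $[-\sigma\sqrt{2n+2},\sigma\sqrt{2n+2}]$. The rigidity theorem of Erd\H os, Yau, and Yin \cite[Theorem~2.2]{EYY} implies that $\max_i|h_i-b_i|\le1$ with probability tending to one.

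We have $b_{i+1}-b_i\ge a\coloneqq c/\sqrt n$, and $R\ge cn$ by Lemma~\ref{lem:spread}. Proposition~\ref{prop:sep}(ii) with $\ell=\lceil\sqrt n\rceil$ gives separation at least $c\min\{n^{1/4},n^{1/2}\}$.

For the upper bound, divide the support of the semicircle law into $m\coloneqq\lceil\sqrt n\rceil$ equal intervals. Let $I_p$ consist of the indices $i$ for which $b_i$ lies in the $p$th interval. With $\hat p\coloneqq\min\{p,m+1-p\}$, the square-root decay of the density gives
\[ c(m\hat p)^{1/2}\le n_p\le C(m\hat p)^{1/2},\qquad N_p(n-N_p)\le Cn\,m^{1/2}\hat p^{\,3/2}. \]
On the rigidity event, $|h_i-h_j|\le C$ for $i\sim j$. For $1$-Lipschitz $f$, Lemma~\ref{lem:block} and \eqref{eq:angular} then give
\[ \Var_kf_h\le\frac Cn+C\sum_{p<m}\Bigl(\frac{\hat p}m\Bigr)^{1/2}\le C\sqrt n. \]
By \eqref{eq:BL}, the variance of $\E_kf_h$ is at most $\sigma^2$. Chebyshev's inequality gives the upper bound $Cn^{1/4}$.
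\end{proof}

Observable diameter and separation distance are homogeneous under rescaling. The two theorems therefore have the following consequence.

\begin{cor}[Phase transitions]\label{cor:ptp}
The following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For fixed $\sigma$, the sequence $(\alpha_n\GR)$ is a L\'evy family if $\alpha_nn^{5/6}(\log n)^{1/3}\to0$. It infinitely dissipates if $\alpha_nn^{5/6}\to\infty$.
\item If $0<\sigma_n\le n^{-1/6}$, then $(\Gamma^{\mathrm R}_{n,\sigma_n})$ has the phase transition property with critical scale $1/\omega(n,\sigma_n)$.
\item For fixed $\sigma$, the sequence $(\GW)$ has the phase transition property with critical scale $n^{-1/4}$.
\end{enumerate}
\end{cor}

We finish by comparing the exponent $5/6$ with the spectral gap. The Poincar\'e constant is the least $C_{\mathrm P}$ such that $\Var f\le C_{\mathrm P}\,\E|\nabla f|^2$ for all Lipschitz $f$.

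\begin{prop}[The Poincar\'e constant]\label{prop:gap}
For fixed $\sigma$ and large $n$, the Poincar\'e constant of $\GR$ is at least $c_\sigma n^2$.
\end{prop}

\begin{proof}
Use the functions $F_M$ from Section~\ref{sec:sep}. Since $\E X=0$, Lemma~\ref{lem:spread} gives $\E_M\Var F_M=R^2\ge c_\sigma n^3$. Put $u\coloneqq h-\bar h$. By \eqref{eq:metric} and the inequality $1+(s+t)^2\le2(1+s^2)(1+t^2)$,
\[ \E_M|\nabla F_M|^2=\sum_{i\le j}\left(\frac{h_i-h_j}{\sinh(h_i-h_j)}\right)^2\le C\sum_{i,j}\frac{1+u_i^2+u_j^2}{1+\sigma^4(i-j)^2}\le C_\sigma(n+|u|^2). \]
By \eqref{eq:l2}, the expectation of the right side is at most $C_\sigma n$. Average the Poincar\'e inequality for $F_M$ over $M$.
\end{proof}

\begin{rem}[Where the logarithm enters]
The only logarithmic loss is the factor $T$ in Theorem~\ref{thm:round}. It comes from rounding to the polynomial accuracy required by Proposition~\ref{prop:smooth}. Without it, the lower bound in Theorem~\ref{thm:R} would be sharp for all $\sigma$. For fixed $\sigma$, it remains open whether $(\GR)$ has the phase transition property with critical scale exactly $n^{-5/6}$.
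\end{rem}

\end{document}
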